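# The Price of Weights in Optimal Cost Sharing: Sharp Asymptotics for Power Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandan, Paccagnan and Marden showed that, for agents of equal weight, a linear program gives the distribution rule with the best price of anarchy. We study the same design problem for agents of arbitrary weights, when a resource with load $L$ has cost proportional to $L^d$ and the number of agents is unrestricted. A rule may depend on the weights present on a resource. It need not be budget-balanced or guarantee pure equilibria.

As $d\to\infty$, we determine the optimal price of anarchy up to a factor $1+o(1)$, both for arbitrary weights and for equal weights. The ratio of the two optima does not converge. Its limit points form the interval $[1,\,1.0338\ldots]$, and it tends to $1$ outside a set of exponents of density zero. The upper bounds hold for coarse correlated equilibria, while the lower bounds use pure equilibria and at most two weights. For $d=2$ we give an explicit rule with price of anarchy at most $25/12$ for all weights, against $2.618$ for proportional sharing.

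## I. Introduction

A multiagent system can be steered by giving each agent a local cost function and letting the agents reach an equilibrium. The guarantee of such a scheme is its price of anarchy, so the designer wants the local costs that make this ratio smallest. Chandan, Paccagnan and Marden [1] solved this problem by linear programming when the cost of a resource depends only on the number of its users.

Jobs, vehicles and data streams usually differ in size. The state of a resource is then a multiset of real numbers, and the program of [1] does not apply. We ask how much the best achievable guarantee deteriorates. For costs $L^d$ with $d\to\infty$, the answer is at most about $3.4\%$, and we find the limiting loss exactly.

### A. Problem Formulation

A game has finitely many agents $i$ and resources $r\in\mathcal R$, values $v_r\ge0$, action sets $\mathcal A_i\subseteq2^{\mathcal R}$, and weights $w_{ir}>0$. For a finite multiset $X$ of weights, $|X|$ is its sum, $\#X$ is its cardinality, and $X-w$ is $X$ with one copy of $w$ removed. Let $X_r(a)$ be the multiset of weights on $r$ in allocation $a$. For a real exponent $d>1$, the system cost is
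$$C(a)=\sum_r v_r|X_r(a)|^d .$$

A *distribution rule* is a function $F(w,X)\ge0$, fixed before the game is known. It gives the price for an agent of weight $w$ when the other users have weights $X$:
$$J_i(a)=\sum_{r\in a_i}v_rF\big(w_{ir},X_r(a_{-i})\big).$$
With unit weights, this is the model of [1] with $c(j)=j^d$. As there, the prices need not add up to the cost.

**Definition 1.** A distribution over allocations is a *coarse correlated equilibrium* if $\mathbb E J_i(a)\le\mathbb E J_i(a_i',a_{-i})$ for all $i$ and all $a_i'\in\mathcal A_i$. We write $\mathrm{PoA}(F)$ for the least $\rho$ such that $\mathbb E\,C(a)\le\rho\min C$ in every such equilibrium of every game.

These equilibria always exist, and they include all pure and mixed Nash equilibria. Put $\rho(d)=\inf_F\mathrm{PoA}(F)$. Let $\rho_1(d)$ be the same quantity for games with unit weights.

### B. Our Contributions

Let $m$ be the least positive integer with $2^d/(e\,m!)\le\sqrt d$, and define
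$$\tau=\frac{2^d}{e\,m!},\qquad \Lambda=\frac1e\sum_{k\ge0}\frac{k^d\,2^{k-m-1}}{k!},\qquad V(\tau,\phi)=\frac2{2-\phi}\Big(1+\frac\tau{2-\phi}\Big)^{-\phi}.$$
Set
$$V(\tau)=\max_{\phi\in[0,1]}V(\tau,\phi),\qquad V_1(\tau)=\max_{\phi\in\{0,1\}}V(\tau,\phi)=\max\Big\{1,\frac2{1+\tau}\Big\}.$$
Both lie in $[1,2]$. We prove the following.

- As $d\to\infty$,
$$\rho(d)=(1+o(1))\,\Lambda V(\tau),\qquad \rho_1(d)=(1+o(1))\,\Lambda V_1(\tau)$$
(Theorems 1 and 2). The factor $1+o(1)$ multiplies the price of anarchy itself, not its logarithm or its $d$-th root.
- The limit points of $\rho(d)/\rho_1(d)$ as $d\to\infty$ form the interval $[1,V(1)]$, where $V(1)=1.0338\ldots$ (Corollary 1). In particular, weights strictly increase the optimal price of anarchy for infinitely many integers $d$.
- For quadratic costs, $\rho(2)\le25/12$ (Theorem 3).

We do not claim that our rules guarantee pure equilibria in weighted games, or that the rule for large $d$ can be evaluated in polynomial time.

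### C. Related Works

The closest work is [1]. Paccagnan, Chandan, Ferguson and Marden [2] and Skopalik and Ravindran Vijayalakshmi [3] treat optimal local taxes for unweighted agents. The values $\rho_1(d)\approx2.012,\ 5.101,\ 15.551$ for $d=2,3,4$ appear in [2].

For weighted agents and polynomial costs, Gkatzelis, Kollias and Roughgarden [4] show that proportional sharing is the best budget-balanced rule. They also show that the Shapley value is the best such rule that guarantees pure equilibria. Proportional sharing has price of anarchy $(3+\sqrt5)/2$ for $d=2$, and $((1+o(1))d/\ln d)^d$ in general [5]. By comparison, Stirling's formula gives $\Lambda=((1+o(1))d/(e\ln d))^d$.

Taxes designed with knowledge of the whole game attain the $d$-th Bell number [6]–[8]. Such taxes are not distribution rules in our sense.

We borrow three ideas. Lemma 1 is the smoothness argument of [9], in the generalized form of [10]. The layered games of Theorem 1 extend unweighted load-balancing examples [11], [12] to two weights. The averaging over grids in Section III is the shifting technique of [13].

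### D. An illustration of our main result

For large $d$, a nearly worst unweighted game looks as follows. Resources with few users at equilibrium have one user in the optimum, and resources with many users have two. The change occurs at about $m$ equilibrium users, and $\tau$ measures the cost of a second optimal user at that level.

With equal weights, the level-$m$ resources do best to all receive one optimal user, or all receive two. These are the cases $\phi=0$ and $\phi=1$. With two weights, some can receive one heavier user while others receive two slightly lighter users. The parameter $\phi$ is the fraction of lighter users. This mixture helps only when the two pure choices are nearly tied:

| $\tau$ | $\le1/2$ | $1$ | $\ge2$ |
|---|---|---|---|
| $V(\tau)/V_1(\tau)$ | $1$ | $1.0338\ldots$ | $1$ |

The upper bound shows that no other use of weights gains more than a factor $1+o(1)$.

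## II. Characterizing the Price of Anarchy

**Standing Assumptions.** In Theorem 1, Section III and Lemma 5, $d$ is sufficiently large. Error terms refer to $d\to\infty$ and are uniform in the other parameters, unless a particular sequence is being considered. We define $x$ by $x\ln x=d-1$. Then $x=(1+o(1))d/\ln d$ and, by Stirling's formula, $m=(\ln2+o(1))x$. Minimality of $m$ gives $m\tau>\sqrt d$. We also use $k!\le x^k$ for $k\le1.01x$.

**Definition 2.** The *income* of $F$ at $X$ is $I(X)=\sum_{w\in X}F(w,X-w)$. A *test* at $X$ is a finite multiset $O$ made up of a submultiset of $X$ (the *members*) and any further weights (the *newcomers*). A member $w$ is charged $F(w,X-w)$, and a newcomer $w$ is charged $F(w,X)$. Let $\mathrm{ch}(O)$ be the total charge. The *surplus* is
$$\sigma_F(X)=\inf_O\big[I(X)-\mathrm{ch}(O)+|O|^d\big].$$

The surplus is concave in $F$, and it vanishes for $F=0$.

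**Lemma 1.** *If $\mu>0$ and $\sigma_F(X)\ge\mu|X|^d$ for all $X$, then $\mathrm{PoA}(F)\le1/\mu$. For unit-weight games, it suffices to consider multisets of ones.*

*Proof.* Fix an allocation $a$. The users of $r$ in an optimal allocation $a^{\rm opt}$ form a test at $X_r(a)$, whose members are those who also use $r$ in $a$. Summing over resources gives
$$\sum_i\big[J_i(a)-J_i(a_i^{\rm opt},a_{-i})\big]\ge\mu C(a)-C(a^{\rm opt}).$$
At an equilibrium, the left side has nonpositive expectation. ∎

**Theorem 1.** *For each $\phi\in[0,1]$, there is a game with an allocation that is a pure Nash equilibrium under every rule and costs at least $(1-o(1))\Lambda V(\tau,\phi)$ times the optimum. The weights do not depend on the resource and take at most two values, each held by at most $d+2$ agents. For $\phi\in\{0,1\}$, unit weights suffice.*

*Proof.* Put $q=1+\tau/(2-\phi)$, $p=\phi/(2-\phi)$, $b=q^{-1/d}$ and $K=\lceil d\rceil$. Let $\nu$ give probability $\phi$ to the weight $b$ and $1-\phi$ to the weight $1$. For $0\le k\le K$, let $X_k$ consist of $k$ independent samples from $\nu$. Independently, let $O_k$ be:

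- one sample from $\nu$, if $k<m$;
- $\{b,b\}$ with probability $p$ and $\{1\}$ otherwise, if $k=m$;
- two samples from $\nu$, if $m<k<K$;
- empty, if $k=K$.

The expected multiplicity of a weight $w$ in $O_k$ is $l_k\nu(w)$, where $l_k=1,\ 1+p,\ 2,\ 0$ in the four cases. Define $\pi_0=1$ and $(k+1)\pi_{k+1}=l_k\pi_k$. Let $\theta=\sum_k\pi_k\,\mathrm{Law}(X_k,O_k)$.

Under any rule, the elements of weight $w$ in $X_{k+1}$ pay $(k+1)\nu(w)\,\mathbb EF(w,X_k)$ in expectation. Those in $O_k$, as newcomers at $X_k$, are charged $l_k\nu(w)\,\mathbb EF(w,X_k)$. Hence $\theta$ satisfies the hypothesis of Lemma 4 in the Appendix, which provides the game.

Since $\phi+p\tau=\phi q$, the optimal cost is at most
$$\sum_k\pi_k\mathbb E|O_k|^d\le e\Big(1-\phi+\frac\phi q\Big)+\frac{e\,p\,\tau}q+\frac1{m!}+O\Big(\frac\tau m\Big)=e+o(1).$$

Jensen's inequality and the AM–GM inequality give $\mathbb E|X_k|^d\ge k^dq^{-\phi}$. Also $\pi_k\ge(1+p)2^{k-m-1}/k!$ for all $k\le K$. From index $K$ on, consecutive terms of the series for $\Lambda$ have ratio at most $2e/d$. So the equilibrium cost is at least
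$$(1-o(1))\,e\Lambda(1+p)q^{-\phi}=(1-o(1))\,e\Lambda V(\tau,\phi).$$
If $\phi\in\{0,1\}$, only one weight occurs, and it can be rescaled to $1$. ∎

## III. Optimizing the Price of Anarchy

**Theorem 2.** *As $d\to\infty$,*
$$\rho(d)=(1+o(1))\Lambda V(\tau)\qquad\text{and}\qquad\rho_1(d)=(1+o(1))\Lambda V_1(\tau).$$

Theorem 1 gives the lower bounds. Since it uses pure equilibria and few agents, the second formula also holds for the optimal price of anarchy in [1], with $c(j)=j^d$ and any number $n\ge d+2$ of agents.

For the upper bounds we mix three rules, each with nonnegative surplus everywhere. The first has far more surplus than needed unless $X$ roughly resembles $x$ equal weights. The second has far more than needed unless the resemblance is very close. The third attains the exact constant on the remaining multisets.

### A. A coarse rule

**Lemma 2.** *There is a rule $F^{\rm c}$ with nonnegative surplus and the following property. Suppose that $d\to\infty$, that $X=X_d$ is nonempty, and that $\Lambda\sigma_{F^{\rm c}}(X)/|X|^d$ stays bounded. Then, with $W=\max X$,*
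$$|X|=(1+o(1))xW,\qquad\sum_{w\in X}\min\{W-w,\ w/2\}=o(xW).\tag{1}$$

*Proof.* Let $f(y)=\frac14\exp\int_1^yg(s)\,ds$, where
$$g(s)=\max\{0,\ln(s/100)\}\ \text{ for }s\le2x,\qquad g(s)=(d-1)/s\ \text{ for }s>2x.$$
Note that $0\le g\le\ln x$. Given $X$, put $\hat w=\min\{1,3w/(2W)\}$ and $y=\sum_{w\in X}\hat w$. Define
$$F^{\rm c}(w,X)=\begin{cases}w^d&\text{if }X=\emptyset\text{ or }w>W,\\ W^d\,\hat w\,f(y+\hat w)&\text{otherwise.}\end{cases}$$
The surplus at $\emptyset$ is zero. For nonempty $X$, scale so that $W=1$. The income is $1+(y-1)f(y)$ if the maximum is unique. Otherwise it is $yf(y)$, and $y\ge2$.

In a test, the charges of the form $w^d$ are covered by the superadditivity of $L\mapsto L^d$. If the remaining elements have total weight $z$, their charge is at most $Bz$, where $B=\frac32f(y+1)$. Hence
$$\mathrm{ch}(O)-|O|^d\le\max_{z\ge0}(Bz-z^d)\le B\cdot B^{1/(d-1)}.$$

- If $y\le99$, this is at most $3/8$, and the income is at least $1/2$.
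- If $99<y\le2x$, then $f(y+1)\le f(y)(y+1)/100$ and $B^{1/(d-1)}\le e^2$.
- If $y>2x$, then $f(y+1)\le\sqrt x\,f(y)$ and $B^{1/(d-1)}\le e^2(y+1)/(2x)$.

In the last two cases the excess is at most $yf(y)/4$. Thus $\sigma_{F^{\rm c}}(X)\ge yf(y)/200$ in all cases.

Put $u=y/x$ and $u'=|X|/x\le u$. For $u\le2$ we have $\ln f(y)\ge ud-O(x)$. The term $k=\lceil x\rceil$ shows that $\ln\Lambda\ge d\ln x-d-O(x)$. Therefore
$$\ln\frac{\Lambda\sigma_{F^{\rm c}}(X)}{|X|^d}\ge\begin{cases}d\big[(u-1-\ln u)+\ln(u/u')\big]-O(x)&\text{if }u\le2,\\ d(1-\ln2)-O(x)&\text{if }u>2.\end{cases}$$
Since $x=o(d)$, boundedness forces $u\to1$ and $u'\to1$. This is (1). ∎

### B. Rules on one scale

Put $\beta=1.01$. Call weights in $(1,\beta]$ *heavy* and weights in $(0,1]$ *light*. A *cell rule* specifies prices for weights $w\le\beta$ at states $X=T+Y$, where $T\ne\emptyset$ is heavy and $Y$ is light. By convention, a heavy agent with no heavy companion pays $w^d$. Its surplus is defined using tests with weights at most $\beta$.

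We call $k=\#T$ the *level*, and write
$$P(T)=\sum_{w\in T}w^d,\qquad M(T)=\frac{P(T)}k,\qquad A(T)=\frac{|T|}k,\qquad E(T)=\sum_{w\in T}(\max T-w).$$
With $\varepsilon=(\ln x)^{-1/2}$, define
$$\mathcal F_0=\Big\{T:\ \sum_{w\in T}|w-\xi|\le\varepsilon\text{ and }P(T)\le d\,\xi^d\text{ for some }\xi\in[1,\beta]\Big\},$$
$$\mathcal F_j=\{T:\ E(T)\le j\}\qquad(j\ge1).$$
Each family is closed under deleting elements.

**Lemma 3.** *For each integer $0\le j\le x/100$, there is a cell rule $G_j$ with nonnegative surplus such that the following hold whenever $T\in\mathcal F_j$ and $0.99x\le k\le1.01x$:*
$$\sigma_{G_0}(X)\ge(1-o(1))\frac{|T|^d}{\Lambda V(\tau)},\tag{2}$$
*and, for $j\ge1$ and $z=|Y|$,*
$$\sigma_{G_j}(X)\ge\frac{e^{-50j}k^dM(T)}{2\Lambda}\,\min\Big\{x^j,\ \max\{x^{0.999z},\,1+zx^{1/3}\}\Big\}.\tag{3}$$
*If $\mathcal F_0$ is restricted to multisets of equal weights, $V$ can be replaced by $V_1$ in (2).*

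*Proof.* All prices not specified below are zero. This includes all prices at states with $T\notin\mathcal F_j$ or $k>1.01x$. At those states only members are charged, so the surplus is nonnegative. Assume from now on that $T\in\mathcal F_j$. Put $k_1=\lceil x/2\rceil$ and $k_2=m-10j>k_1$.

**Step 1: levels below $k_1$.** We define a function $S$ and show that $I(X)\ge S(X)$ for $k\le k_1$. We also show that $\mathrm{ch}(O)\le S(X)+|O|^d$ for $k<k_1$.

*Case $j=0$.* Let $e_k=\sum_{i=0}^{k-1}1/i!$ and $S(X)=e_k(k-1)!\,P(T)$. The price of a heavy $w$ is $w^d+S(X)$. The identity $\sum_{w\in T}P(T-w)=(k-1)P(T)$ gives $I(X)=S(X)$.

A member is charged no more than a newcomer of the same weight. Also $S(X)\le e^{0.52d}\le2^{d-1}-1$. If a test has $l\ge1$ heavy elements $w_1,\dots,w_l$, then
$$|O|^d-\sum_iw_i^d\ge l^d-l\ge(l-1)S(X).$$
This proves the bound on the charge.

*Case $j\ge1$.* Put $\eta=1/\ln x$ and $\kappa(T)=e^{(k+j+1)/x}\max T$. Then $\kappa<2$ throughout this step, and $\kappa<5/4$ for $k\le x/6$. The price of $w$ is $S(X)$ times the following coefficient.

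| Level | Heavy $w$ | Light $w$, denoted $p_k(w)$ |
|---|---|---|
| $3\le k\le\sqrt x$ | $1-\eta(\kappa(T)-w)_+$ | $\eta w$ |
| $\sqrt x<k\le x/6$ | $1$ | $(w/2)\mathbf 1\{w>1/4\}$ |
| other $k<k_1$ | $1$ | $0$ |

Set $p_{k_1}=0$, and define
$$\Theta_k(Y)=\min\Big\{x^j,\ \prod_{w\in Y}\big(1+p_1(w)+\dots+p_k(w)\big)\Big\},\qquad S(X)=\gamma_k(k-1)!\,P(T)\,\Theta_k(Y).$$
Here $\gamma_1=1$, and $\gamma_k/\gamma_{k-1}$ equals $1-\eta\min\{1,10j/k\}$ for $4\le k\le\sqrt x+1$ and equals $1$ otherwise. Thus $e^{-20j}\le\gamma_k\le1$.

We first check the income. At level $1$ it equals $S(X)$. For $4\le k\le\sqrt x+1$, the coefficients paid by the heavy members fall short of $1$ by a total of at most
$$\eta\sum_{w\in T}(\kappa(T)-w)\le\eta\min\Big\{\frac k4,\ j+\frac{2k(k+j+1)}x\Big\}\le\eta\min\Big\{\frac k4,\ 5j\Big\}.$$
At other levels there is no shortfall. Hence, for $k\ge2$, the heavy members pay at least $\gamma_k(k-1)!\,P(T)\Theta_{k-1}(Y)$. Moreover,
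$$\Theta_k(Y)\le\Theta_{k-1}(Y)+\sum_{w\in Y}p_k(w)\,\Theta_k(Y-w).$$
Without the cap $x^j$, this follows by telescoping the product. The cap preserves the inequality, because each product on the right is at most the product on the left. Adding the payments of the light members gives $I(X)\ge S(X)$.

Next we check the charge. Members are charged no more than newcomers of the same weight. This is clear for light members and for $k\le2$. For a heavy member and $k\ge3$, it follows from $S(X-w)\le S(X)/(2(1-\eta))$.

If $|O|\le\kappa$, the test has at most one heavy element, and the table shows that the coefficients sum to at most $1$. If $|O|>\kappa$, we use that each coefficient is at most the corresponding weight, and that $S(X)\le\kappa^{d-1}$. This gives $\mathrm{ch}(O)\le|O|\,S(X)\le|O|^d$.

Finally, write $\Theta=\Theta_{k_1}$. Every light $w$ has $\sum_kp_k(w)\ge4wx^{1/3}$. For $w\le1/4$, its factor in the product is therefore at least $x^w$, by convexity. For $w>1/4$, its factor is at least $x/50\ge x^{0.999}$. Thus
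$$\Theta(Y)\ge\min\big\{x^j,\ \max\{x^{0.999z},\,1+zx^{1/3}\}\big\}.\tag{4}$$

**Step 2: levels from $k_1$ to $k_2$.** For $j=0$, put $\Theta=1$ and $\gamma=e_{k_1}$. For $j\ge1$, put $\gamma=\gamma_{k_1}$. Define
$$U(T)=e\,x^j(k-1)!\,P(T),\qquad v(T)=\tfrac12\big(x^{-3/4}U(T)\big)^{1/d},\qquad Q(T)=\sum_{w\in T}(v(T)-w)_+,$$
$$S(X)=\gamma\,(k-1)!\,P(T)\,\Theta(Y)\,e^{-20Q(T)}\le U(T).$$
At level $k_1$ we have $v(T)<1$, so this agrees with Step 1. For $k_1\le k<k_2$, the price of a heavy $w$ is
$$S(X)\,\mathbf 1\{(2w)^d\ge U(T)\}.$$

We need bounds on $v$ for $k\le k_2$. If $j=0$, then $m\tau>\sqrt d$ gives $U(T)\le\sqrt d\,(2\xi)^d$. If $j\ge1$ and $W=\max T$, then
$$(v(T)/W)^d\le\sqrt d\,x^j(x/2)^{-10j}\le x^{-8j}.$$
Consequently,
$$v(T)\le\xi,\ \ Q(T)\le\varepsilon\quad(j=0);\qquad v(T)\le W-6j/x,\ \ Q(T)\le j\quad(j\ge1).\tag{5}$$

We now show $I(X)\ge S(X)$ for $k_1<k\le k_2$. Put $t=\frac12(2U(T)/x)^{1/d}$. Since $U(T-w)\le2U(T)/x$, every heavy member $w\ge t$ pays $S(X-w)$, and $v(T-w)\le t$ for all $w\in T$.

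Let $N$ be the number of elements of $T$ below $t$. If $N\ge1$, then $t>1$, and so $v(T)-t\ge1/(5x)$. Hence $Q(T-w)\le Q(T)-N/(5x)$. By (5), $N\le5\varepsilon x$ if $j=0$, and $N\le x/6$ if $j\ge1$. In both cases $N\le(k-1)/2$. Since $\sum_{w\in T,\,w\ge t}P(T-w)\ge(k-1-N)P(T)$, we obtain
$$\frac{I(X)}{S(X)}\ge\Big(1-\frac N{k-1}\Big)e^{4N/x}\ge1 .$$

Now let $k_1\le k<k_2$, and let $w_1\ge w_2\ge\cdots$ be the heavy elements of a test. Each $w_i$ is charged at most $\min\{I(X),(2w_i)^d\}$. This also holds for members at level $k_1$, whose Step 1 payments are below $2^d$. Furthermore,
$$\sum_{i\ge2}(2w_i)^d\le|O|^{d-2}\cdot4w_1(|O|-w_1)\le|O|^d.$$
So the surplus is nonnegative at these levels.

At level $k_2$, (5) gives
$$I(X)\ge(e-o(1))\,m!\,M(T)\quad(j=0),\qquad I(X)\ge e^{-40j}k_2!\,M(T)\Theta(Y)\quad(j\ge1).\tag{6}$$
At this level each member pays $o(I(X))$. To see this, let $r=U(T)/U(T-w)\ge x/2$. Then $Q(T)-Q(T-w)\le1+(2k/d)\ln r$, so
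$$S(X-w)/S(X)\le e^{20}r^{-1+40k/d}=o(1).$$

All prices in Steps 2–4 are at most $e\,x^jk!\,\beta^d\le e^{1.04d}\le3^{d-1}$, and light weights are not charged. A test with $l\ge3$ heavy elements thus has $\mathrm{ch}(O)\le l^d\le|O|^d$. In Steps 3 and 4, we therefore need only consider tests with at most two heavy elements.

**Step 3: level $m$, for $j=0$ only.** For a heavy multiset $T'$, take the tangent line $\ell$ supplied by Lemma 5 in the Appendix. Set
$$g_{T'}(w)=\max\Big\{0,\ \min\big\{M(T'),\ \tfrac12M(T')+\tfrac\tau2\ell(w)\big\}\Big\}.$$
This function is nondecreasing. Because $\ell$ lies below $w\mapsto w^d$,
$$g_{T'}(w)+g_{T'}(w')\le M(T')+\tau\Big(\frac{w+w'}2\Big)^d.\tag{7}$$

At level $m$, each member pays at most $e\,m!\,M(T)/(m-1)$. By (6), there is a number $c=e-o(1)$ with $c\le e$, depending only on $d$, such that the income minus any two payments is at least $c\,m!\,M(T)$. Let the price of a heavy $w$ be
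$$c\,m!\;\mathbb E\,g_{T'}(w),$$
where $T'$ consists of $\lfloor m/2\rfloor$ elements of $T$, sampled without replacement.

Since $\mathbb EM(T')=M(T)$, one newcomer is charged at most $c\,m!\,M(T)$. By (7), two newcomers are charged at most $c\,m!\,M(T)+(w+w')^d$. So the surplus at level $m$ is nonnegative.

Now let $T\in\mathcal F_0$ have level $m+1$. Then
$$I(X)=c\,(m+1)!\;\mathbb E\,g_{T'}(w),$$
where $T'$ is a sample of size $\lfloor m/2\rfloor$ from $T$ and $w$ is uniform on $T-T'$.

Let $D$ be the largest difference between the empirical distribution functions of $T'$ and $T-T'$. By monotonicity, the averages of $g_{T'}$ over these two multisets differ by at most $M(T')D$. Hoeffding's inequality [14] states that the mean of $s$ samples drawn without replacement from a population in $[0,1]$ deviates from its expectation by $\delta$ or more with probability at most $2e^{-2s\delta^2}$. A union bound over the $m+1$ thresholds gives $\mathbb ED=O(x^{-1/3})$.

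The definition of $\mathcal F_0$ gives $M(T')=O(\xi^d\ln x)$ and $A(T)^d=\xi^dx^{o(1)}$. The expected sampling error is therefore $o(A(T)^d)$. By Lemma 5 and Jensen's inequality $\mathbb EA(T')^d\ge A(T)^d$,
$$I(X)\ge(1-\varepsilon')\,e\,(m+1)!\,\frac{A(T)^d}{V(\tau)},\tag{8}$$
where $\varepsilon'=o(1)$ depends only on $d$. Each member pays $O(m!\,\xi^d\ln x)=o(I(X))$.

If $\mathcal F_0$ is restricted to equal weights, take $\ell$ tangent at the common weight $w$. Then $g_{T'}(w)=w^d/V_1(\tau)$, and (8) holds with $V_1$.

**Step 4: the remaining levels.** Define
$$k_3=m+1,\qquad H(X)=(1-\varepsilon')A(T)^d/V(\tau)\qquad(j=0),$$
$$k_3=k_2,\qquad H(X)=e^{-50j}M(T)\Theta(Y)\qquad(j\ge1).$$
For $k>k_3$, the average of $H(X-w)$ over $w\in T$ is at least $H(X)$, and each $H(X-w)$ is at most $x^{o(1)}H(X)$. For $j=0$, these facts follow from convexity and the definition of $\mathcal F_0$. For $j\ge1$, they follow directly from the definition of $M$.

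Put
$$\omega_k=\frac{k^d2^{k-m-1}}{e\,k!\,\Lambda},\qquad r_k=\sum_{i\ge k}\omega_i\le1,\qquad R(X)=e\,k!\,2^{m+1-k}H(X).$$
For $k_3\le k\le1.01x$, let every heavy weight have price $r_{k+1}R(X)/2$.

At all these levels, $I(X)\ge r_kR(X)$, and each member pays at most $\zeta I(X)$ for some $\zeta=o(1)$. At level $k_3$, this follows from Steps 2 and 3. At higher levels, it follows from the two properties of $H$, since a heavy member $w$ pays $r_kR(X)H(X-w)/(kH(X))$.

A test with $i\in\{0,1,2\}$ heavy members and at most $2-i$ heavy newcomers therefore satisfies
$$I(X)-\mathrm{ch}(O)\ge\big[(1-i\zeta)r_k-(1-i/2)r_{k+1}\big]R(X)\ge(1-2\zeta)\,\omega_kR(X).$$
Since $\omega_kR(X)=k^dH(X)/\Lambda$, this proves (2) and, with (4), also (3). ∎

### C. Proof of Theorem 2

We first extend cell rules to all weights. For a shift $s\in\{0,1/\lceil d\rceil,\dots,1-1/\lceil d\rceil\}$, partition $(0,\infty)$ into the cells $(\beta^{i+s},\beta^{i+s+1}]$, $i\in\mathbb Z$. Define $F_{j,s}(w,X)=w^d$ if $w$ lies in a higher cell than every element of $X$. Otherwise, put
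$$F_{j,s}(w,X)=\lambda^dG_j(w/\lambda,X/\lambda),$$
where $\lambda$ is the lower endpoint of the cell containing $\max X$. Charges to newcomers in higher cells are covered by superadditivity. Hence $\sigma_{F_{j,s}}(\emptyset)=0$ and $\sigma_{F_{j,s}}(X)\ge\lambda^d\sigma_{G_j}(X/\lambda)$.

Let $F^0$ be the average of $F_{0,s}$ over the shifts. Let $F^1$ be the average of $\sum_{1\le j\le x/100}2^{-j}F_{j,s}$. Fix $\alpha\in(0,1/3)$, and put
$$F=(1-2\alpha)F^0+\alpha F^1+\alpha F^{\rm c}.$$
We claim that, for all sufficiently large $d$ and all $X$,
$$\sigma_F(X)\ge(1-3\alpha)\frac{|X|^d}{\Lambda V(\tau)}.\tag{9}$$

Suppose that (9) fails for a sequence of multisets $X$ with $d\to\infty$. All three rules have nonnegative surplus. By concavity, $\Lambda\sigma_{F^{\rm c}}(X)/|X|^d$ and $\Lambda\sigma_{F^1}(X)/|X|^d$ are then bounded. In particular, (1) holds.

At least a third of the shifts have $W=\max X\ge\lambda\sqrt\beta$. We can therefore choose such a shift for which $\sum_j2^{-j}\Lambda\sigma_{F_{j,s}}(X)/|X|^d$ stays bounded. Measure weights in units of $\lambda$, and write $X=T+Y$, $k=\#T$, $z=|Y|$, $E=E(T)$, $A=A(T)$ and $M=M(T)$.

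By (1), $E+z=o(x)$. Consequently $k=(1+o(1))x$ and $A=W-o(1)$. Since $1/\sqrt\beta<0.996$,
$$|X|^d\le(kA)^de^{dz/(kA)}\le(kA)^dx^{0.996z}.\tag{10}$$
Apply (3) with $j=\lceil1+E+z\rceil$. It shows that
$$\Big(e^{-51E}\,\frac M{A^d}\Big)\cdot\big(e^{-51}x^{0.003}\big)^z\tag{11}$$
is bounded. On the other hand,
$$\frac M{A^d}\ge\max\Big\{1,\frac{(W/A)^d}k\Big\}\ge\max\Big\{1,\frac{x^{E/2}}k\Big\}.$$
So both factors in (11) are bounded away from zero, and hence both are bounded above. This gives
$$E=O(1),\qquad M=O(A^d),\qquad z\ln x=O(1).$$

Apply (3) once more, now using the term $1+zx^{1/3}$. We obtain $z=O(x^{-1/3})$. By (10), $|X|^d=(1+o(1))|T|^d$.

Bernoulli's inequality gives
$$\sum_{w\in T}|w-A|=2\sum_{w\in T}(w-A)_+\le\frac{2A}d\sum_{w\in T}\Big(\frac wA\Big)^d=O\Big(\frac1{\ln x}\Big)=o(\varepsilon).$$
Also $P(T)=O(xA^d)\le dA^d$. Hence, for a $1-o(1)$ fraction of all shifts, $T$ lies in a single cell, $Y$ lies below that cell, and the rescaled $T$ belongs to $\mathcal F_0$. By (2),
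$$\sigma_{F^0}(X)\ge(1-o(1))\frac{|X|^d}{\Lambda V(\tau)}.$$
This contradicts the failure of (9).

By Lemma 1, $\rho(d)\le\Lambda V(\tau)/(1-3\alpha)$ for large $d$, and $\alpha$ is arbitrary. For unit weights, the same argument with the last statement of Lemma 3 gives $V_1$ in place of $V$. ∎

**Corollary 1.** *As $d\to\infty$ through the reals or through the integers, the set of limit points of $\rho(d)/\rho_1(d)$ is $[1,V(1)]$, where*
$$V(1)=\max_{0\le\phi\le1}\frac2{2-\phi}\Big(\frac{2-\phi}{3-\phi}\Big)^\phi=1.0338\ldots$$
*The ratio tends to $1$ outside a set of exponents of density zero.*

*Proof.* By Theorem 2, the ratio is $V(\tau)/V_1(\tau)+o(1)$. The quotient $V/V_1$ is continuous and at least $1$. It is nonincreasing for $\tau\ge1$. It is nondecreasing for $\tau\le1$, because
$$\partial_\tau\ln\big[(1+\tau)V(\tau,\phi)\big]=\frac1{1+\tau}-\frac\phi{2-\phi+\tau}\ge0 .$$
Its maximum is therefore $V(1)$.

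For $\tau\ge2$ the quotient equals $1$, since $2^{-\phi}\le1-\phi/2$. It also equals $1$ for $\tau\le1/2$. Indeed, with $t=1-\phi$,
$$\ln\frac2{V(\tau,\phi)}\ge\frac t{1+t}+\frac{1-t}{1+t}\ln(1+\tau)\ge\ln(1+\tau).$$

Now $\tau\in[1/2,2]$ means $|d-\log_2(e\,m!)|\le1$. The gaps between consecutive numbers $\log_2(e\,m!)$ tend to infinity, so these exponents have density zero.

Finally, let $m$ run from $2^i$ to $2^i+3\cdot2^{i/2}$. Modulo $1$, the number $\log_2(e\,m!)$ moves in steps of size $O(2^{-i/2})$ and completes a full turn. The integers $d=\lceil\log_2(e\,m!)\rceil$ therefore give values of $\tau$ that accumulate at every point of $[1,2]$. On this interval, $V/V_1$ takes every value in $[1,V(1)]$. ∎

## IV. Special Case: Quadratic Cost Functions

Theorem 2 gives no information about a fixed small exponent. For $d=2$, a simple rule comes within $3.6\%$ of the unweighted optimum $2.012$ of [2], [3], which is also a lower bound on $\rho(2)$.

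**Theorem 3.** *Let $d=2$. Put $t(X)=0.3|X|+0.42\max X$, with $t(\emptyset)=0$, and $h(w,t)=2wt+(w-t)_+^2$. The rule $F(w,X)=h(w,t(X))$ has $\mathrm{PoA}(F)\le25/12$.*

*Proof.* The function $h$ is nondecreasing in $t$. In $w$ it is convex and vanishes at $0$, so it is superadditive. Every test thus satisfies
$$\mathrm{ch}(O)\le h(|O|,t(X))\le|O|^2+t(X)^2.$$
By Lemma 1, it suffices to show that $\Delta=I(X)-0.48|X|^2-t(X)^2\ge0$.

This is immediate if $\#X\le1$. Otherwise, scale so that $\max X=1$. After removing one largest weight, let $z$ be the sum of the remaining weights, $y$ their maximum, and $s$ their sum of squares. Put
$$u=0.3z+0.42y,\qquad b=\big(y-0.72-0.3(z-y)\big)_+^2.$$
Keeping the term $(w-t)_+^2$ only for the two largest weights gives
$$\Delta\ge h(1,u)-0.9984+0.048z+0.03z^2-0.6s+b.$$

*Case $u\ge1$.* Here $h(1,u)=2u$ and $z>1.9$. Since $s\le yz$,
$$\Delta\ge0.6z(1-y)+0.84y+0.048z+0.03z^2-0.9984\ge0.84+0.0912+0.1083-0.9984>0 .$$

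*Case $u<1$.* Here $h(1,u)=1+u^2$. Write $z=(1+r)y$, so that $s\le y^2(1+\min\{r,r^2\})$. Substituting,
$$\Delta\ge0.0016+0.048z(1-y)+b+y^2\big[0.54r+0.12r^2-0.6\min\{r,r^2\}-0.0036\big].$$
The bracket is at least $0.06r-0.0036$, which settles the case $r\ge0.06$. Let $r<0.06$. If $y\le0.9$, then $0.048z(1-y)\ge0.0048y\ge0.0036y^2$. If $y>0.9$, then $b\ge0.162^2>0.0036$. In both cases $\Delta\ge0$. ∎

## V. Conclusions

For costs $L^d$ with $d\to\infty$, we determined the optimal price of anarchy of local distribution rules for weighted agents up to a factor $1+o(1)$. The unweighted optimum of [1], with sufficiently many agents, is asymptotically the right answer for a density-one set of exponents. Along the remaining exponents, the largest limiting loss is the factor $1.0338\ldots$, and two weights suffice to produce it.

We have not determined $\rho(d)$ for any fixed $d>1$. For $d=2$, it lies between $2.012$ and $25/12$.

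## Appendix

**Lemma 4.** *Let $\theta$ be a finitely supported nonnegative measure on pairs $(X,O)$ of multisets with $\#X+\#O\le n$. Suppose that, for every rule $F$ and every weight $u$,*
$$\sum_{(X,O)}\theta(X,O)\Big[\sum_{w\in X,\ w=u}F(w,X-w)-\sum_{w\in O,\ w=u}F(w,X)\Big]=0.\tag{12}$$
*Then there is a game, with $n$ agents of each weight that occurs, having allocations of cost $\sum\theta\,|X|^d$ and $\sum\theta\,|O|^d$. The first allocation is a pure Nash equilibrium under every rule.*

*Proof.* For each pair $(X,O)$, consider all assignments of the elements of $X$ and of $O$ to distinct agents of matching weights. Create one resource for each assignment, and divide the value $\theta(X,O)$ equally among these resources.

Give each agent two actions. The first consists of the resources on which it is assigned an element of $X$. The second consists of those on which it is assigned an element of $O$. The allocations in which everyone takes the first action, or everyone takes the second, have the stated costs.

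Starting from the first allocation, all agents of weight $u$ gain the same amount from a unilateral switch, by symmetry. The sum of these gains is the left side of (12). Hence each gain is zero. ∎

**Lemma 5.** *Let $T$ be a nonempty finite multiset of positive weights, with mean $A$ and mean $d$-th power $M$. There is a tangent line $\ell$ to $w\mapsto w^d$ such that*
$$\frac1{\#T}\sum_{w\in T}\min\Big\{M,\ \frac M2+\frac\tau2\ell(w)\Big\}\ge(1-o(1))\frac{A^d}{V(\tau)}.$$

*Proof.* For $\phi\in[0,1]$, let $w_-(\phi)$ be the mean of the lightest $\phi$-fraction of $T$, splitting an element if necessary, with $w_-(0)=\min T$. Let $\ell_\phi$ be the tangent at $w_-(\phi)$, and let $c(\phi)$ solve $\tau\ell_\phi(c)=M$. Both $w_-$ and $c$ are continuous.

For $w$ uniform on $T$, the correspondence
$$\phi\mapsto\big[\Pr(w<c(\phi)),\ \Pr(w\le c(\phi))\big]$$
has a closed graph and nonempty interval values. By Kakutani's theorem, it has a fixed point $\phi$. Take $\ell=\ell_\phi$.

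The minimum in the statement equals its second argument on the lightest $\phi$-fraction, and equals $M$ on the rest. Let $w_+$ be the mean of the rest (arbitrary if $\phi=1$), and put $q=1+\tau/(2-\phi)$. By Jensen's inequality, the average in the statement is
$$\Big(1-\frac\phi2\Big)M+\frac{\phi\tau}2w_-^d\ \ge\ \Big(1-\frac\phi2\Big)\big[\phi\,q\,w_-^d+(1-\phi)w_+^d\big].$$

Hölder's inequality gives
$$A^d\le\big[\phi\,q\,w_-^d+(1-\phi)w_+^d\big]\big[\phi\,q^{-1/(d-1)}+1-\phi\big]^{d-1}.$$
Using $1-e^{-t}\ge t-t^2/2$, the last factor is at most
$$q^{-\phi}\exp\frac{(\ln q)^2}{2(d-1)}=(1+o(1))\,q^{-\phi},$$
because $q\le1+\sqrt d$. The average is therefore at least $(1-o(1))A^d/V(\tau,\phi)\ge(1-o(1))A^d/V(\tau)$. ∎
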